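# A Short Proof of the Adaptive Beam Search Guarantees for DiskANN

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive beam search (ABS) finds approximate nearest neighbors by exploring a graph on the data until a stopping rule with slack $\gamma \ge 0$ applies. Agrawal and Shiragur [1] proved that on $\alpha$-reachable graphs its approximation factor is at most $\frac{\alpha+1}{\alpha(\gamma+1)-1}$ in every metric. For sorted $\alpha$-reachable graphs under $\ell_2$, they improved this to $\max\bigl(\frac{\alpha}{\alpha(\gamma+1)-1},\frac{\alpha^2+1}{\alpha^2(\gamma+1)-1}\bigr)$. Their proof uses a connectivity induction, a case analysis along a path, and an explicit dual solution of a semidefinite program. We prove both bounds from first principles in about a page. One extremal choice, the discovered node closest to a missed neighbor, replaces the induction and the path. One application of Ptolemy's inequality replaces the semidefinite program. The same tools also give the optimal constant in the Euclidean case, which was left open in [1].

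## 1 Introduction

In nearest neighbor search, we are given a finite set of points and must report, for a query $q$, the $k$ points closest to it. Graph-based indices such as DiskANN [7] answer the query approximately by exploring a directed graph on the points. The quality of the answer depends on which edges are present and on when the exploration stops.

Indyk and Xu [6] identified a useful condition on the edges, $\alpha$-reachability, under which greedy search has approximation factor $\frac{\alpha+1}{\alpha-1}$. Gollapudi et al. [4] treated beam search and lowered the factor to $\frac{\alpha}{\alpha-1}$ for *sorted* $\alpha$-reachable graphs in Euclidean space. Al-Jazzazi et al. [2] changed the stopping rule instead, and their adaptive beam search (ABS) has factor $2/\gamma$ on navigable graphs. Agrawal and Shiragur [1] then proved two theorems that unify these three factors.

The hardest step in [1] is the Euclidean bound $\frac{\alpha}{\alpha(\gamma+1)-1}$. It is obtained by writing a semidefinite program, exhibiting four dual multipliers, and factoring a $4\times4$ matrix of rational functions of $\alpha$ and $\gamma$. This suggests two questions.

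> **Q1.** Do the guarantees for ABS have a direct geometric proof?

> **Q2.** Does such a proof reveal the best constant under $\ell_2$?

**Our results.** The answer to both is yes. Our main contribution is a short proof of the two theorems of [1], with the same hypotheses and constants.

Throughout, $G=(V,E)$ is a directed graph on a finite subset of a metric space with distance $D$, and $\alpha>1$. As in [1], no two nodes are equally far from the query $q$. We write $a_1,\dots,a_k$ for the $k$ nodes nearest to $q$, and $b_1,\dots,b_k$ for the output of ABS from an arbitrary start node. Both lists are in order of distance from $q$.

**Theorem 1.1** ([1, Theorem 1.1]). *If $G$ is $\alpha$-reachable and $0\le\gamma\le 2/\alpha$, then*
$$D(q,b_i)\le C\cdot D(q,a_i)\quad(1\le i\le k),\qquad C=\frac{\alpha+1}{\alpha(\gamma+1)-1}.$$

**Theorem 1.2** ([1, Theorem 1.2]). *If $G$ is sorted $\alpha$-reachable, $D$ is the $\ell_2$ metric and $0\le\gamma\le\max(1/\alpha,2/\alpha^2)$, then the same inequalities hold with*
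$$C=\max\left(\frac{\alpha}{\alpha(\gamma+1)-1},\ \frac{\alpha^2+1}{\alpha^2(\gamma+1)-1}\right).$$

Examples in [1] match Theorem 1.1 and the first term of Theorem 1.2. The tightness of the second term is left open there. The next result settles it, and is not needed for the two proofs above.

**Theorem 1.3.** *For every $\alpha>1$ and $\gamma\ge0$, the smallest constant for which these inequalities hold on all sorted $\alpha$-reachable graphs under $\ell_2$ is*
$$C^\star=\max\left(1,\ \frac{\alpha}{\alpha(\gamma+1)-1},\ \frac{\alpha\sqrt{\alpha^2+2}}{\alpha^2(\gamma+1)-1},\ \frac{\alpha^3+1}{\alpha^3(\gamma+1)-1}\right).$$

**Contributions.**

- **One extremal node.** The discovered node closest to a missed node cannot have been expanded. This removes the need to prove that $G$ is strongly connected or to build a path to the missed node (Section 4.1).
- **No semidefinite program.** The two conditions in the definition of sorted reachability bound exactly the two coefficients in Ptolemy's inequality. Appendix A of [1] thus reduces to one line (Section 4.2).
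- **The optimal Euclidean constant.** Following the same argument for one more step gives Theorem 1.3 (Section 4.4).

## 2 Related work

**Guarantees for graph-based search.** The closest work is [1], and we retain several ideas from it and its predecessors. The triangle-inequality estimate for one step toward a neighbor goes back to Indyk and Xu [6]. Applying the stopping rule to an unexpanded node near a missed neighbor is the strategy of [2] and [1], which locate that node along a path. The distinction between one step and at least two, which produces the two terms of Theorem 1.2, is from [1]. Semidefinite programming is also the tool behind the Euclidean bound of Gollapudi et al. [4], and behind the Euclidean analysis of repeated pruning by Zhang et al. [8].

**Ptolemy's inequality in similarity search.** The inequality and its proof by inversion are classical. Hetland [5] used it to discard candidates in metric indexing, and Connor [3] used it to partition the data. We know of no earlier use of it in the analysis of $\alpha$-reachable graphs.

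## 3 Preliminaries

**Definition 3.1** (Reachability [6, 4]). Let $u\ne a$ be nodes. A *step from $u$ toward $a$* is an out-neighbor $t$ of $u$ with
$$D(t,a)\le D(u,a)/\alpha .$$
The step is *sorted* if also $D(u,t)\le D(u,a)$. The graph is *(sorted) $\alpha$-reachable* if a (sorted) step exists for every ordered pair $u\neq a$.

The usual definition lists $(u,a)\in E$ as a separate alternative. Here that is the case $t=a$, which satisfies both inequalities.

**Adaptive beam search [2].** Put $\tau=\gamma+1$, and let $1\le k\le|V|$. The search keeps a set $B$ of *discovered* nodes, which at first contains only the start node. To *expand* a node is to add all its out-neighbors to $B$. While $B$ contains an unexpanded node, the search does the following.

1. Let $x$ be the unexpanded node of $B$ closest to $q$.
2. If $k$ nodes $v\in B\setminus\{x\}$ satisfy $\tau D(q,v)\le D(q,x)$, stop. Otherwise expand $x$.

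It returns the $k$ nodes of $B$ closest to $q$.

We need one fact from Euclidean geometry, and include its standard proof.

**Lemma 3.2** (Ptolemy's inequality). *Any four points $q,t,b,a$ of a Euclidean space satisfy*
$$D(q,t)\,D(b,a)\le D(t,a)\,D(q,b)+D(b,t)\,D(q,a).$$

*Proof.* Translate so that $a=0$. The claim is immediate if one of $q,t,b$ is $0$. For $y\ne0$ put $y^*=y/\|y\|^2$. Expanding the squares shows that $\|y^*-z^*\|=\|y-z\|/(\|y\|\|z\|)$. Now multiply $\|q^*-t^*\|\le\|q^*-b^*\|+\|b^*-t^*\|$ by $\|q\|\|t\|\|b\|$. ∎

## 4 Theoretical guarantees of adaptive beam search

We prove Theorems 1.1 and 1.2 together. Let $B$ be the discovered set when the search ends. Sections 4.1 and 4.2 show that
$$D(q,b_k)\le C\cdot D(q,a)\qquad\text{for every } a\in V\setminus B, \tag{1}$$
and Section 4.3 deduces the theorems.

### 4.1 The discovered node closest to a missed node

Fix $a\in V\setminus B$, and let $p$ be a node of $B$ closest to $a$. Then *$p$ is unexpanded*, since otherwise a step from $p$ toward $a$ would lie in $B$ and be closer to $a$.

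The search therefore ended by its stopping rule, at a node $x$ that is the closest unexpanded node of $B$ to $q$. In particular $|B|>k$. Write
$$b=b_k,\qquad r=D(q,b),\qquad d=D(q,a).$$
The $k$ nodes in the stopping rule lie within $D(q,x)/\tau$ of $q$, so
$$\tau r\le D(q,u)\qquad\text{for every unexpanded } u\in B. \tag{2}$$
As there are no ties, these $k$ nodes are strictly closer to $q$ than $x$ is. Hence $r<D(q,x)$, and *$b$ is expanded*. Finally, (2) gives $\tau r\le D(q,p)\le d+D(p,a)$, so by the choice of $p$,
$$\tau r\le d+D(w,a)\qquad\text{for every } w\in B. \tag{3}$$

### 4.2 Stepping toward the missed node

Let $t$ be a step from $b$ toward $a$, chosen sorted in the setting of Theorem 1.2. Since $b$ is expanded, $t\in B$. Also $D(t,a)\le D(b,a)/\alpha\le(r+d)/\alpha$.

**General metric.** Taking $w=t$ in (3) gives
$$\tau r\le d+\frac{r+d}{\alpha},\qquad\text{that is,}\qquad r\le\frac{\alpha+1}{\alpha\tau-1}\,d .$$

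**Euclidean metric, sorted graph.** If $t$ is expanded, then a step $w$ from $t$ toward $a$ also lies in $B$, and (3) gives
$$\tau r\le d+\frac{r+d}{\alpha^2},\qquad\text{that is,}\qquad r\le\frac{\alpha^2+1}{\alpha^2\tau-1}\,d .$$
If $t$ is unexpanded, we use in turn (2), Ptolemy's inequality and the definition of a sorted step:
$$\tau r\le D(q,t)\le\frac{D(t,a)}{D(b,a)}\,r+\frac{D(b,t)}{D(b,a)}\,d\le\frac r\alpha+d,\qquad\text{so}\qquad r\le\frac{\alpha}{\alpha\tau-1}\,d .$$
This proves (1) in both settings.

### 4.3 Assembling the bound

In each theorem, the upper limit on $\gamma$ says exactly that $C\ge1$. Fix $i\le k$. If $a_1,\dots,a_i$ all lie in $B$, then $b_i=a_i$ and the bound holds. Otherwise $a_j\notin B$ for some $j\le i$, and (1) gives
$$D(q,b_i)\le D(q,b_k)\le C\cdot D(q,a_j)\le C\cdot D(q,a_i).$$
Theorems 1.1 and 1.2 are proved. ∎

### 4.4 Tightness

When $t$ was expanded, we made no use of sortedness or of Ptolemy's inequality. Appendix A uses both for the second step as well, and gives matching examples in the plane with at most five nodes. This proves Theorem 1.3.

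To compare the constants, note that $\alpha\sqrt{\alpha^2+2}<\alpha^2+1$, and that $\frac{y+1}{y\tau-1}$ is strictly decreasing for $y>1$. So Theorem 1.2 is not tight whenever its second term exceeds both its first term and $1$. For example, at $\alpha=1.2$ and $\gamma=0.2$ it gives about $3.35$, while $C^\star\approx3.06$.

## 5 Conclusion

The guarantees of Agrawal and Shiragur follow from two facts. The discovered node closest to a missed node is unexpanded, and Ptolemy's inequality limits how far from the query a sorted step can land. Since no other Euclidean property is used, Theorem 1.2 holds in every metric space that satisfies Ptolemy's inequality.

**Limitations.** Like the theorems of [1], our results bound the quality of the answer and say nothing about search time. They require reachability, which the graphs built by DiskANN's practical construction need not have.

**Future work.** It would be interesting to know whether the semidefinite program for repeated pruning in [8] has an equally short geometric replacement.

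## Appendix A. The optimal Euclidean constant

We prove Theorem 1.3. Put $\rho=1/\alpha$ and
$$c_1=1,\qquad c_2=\sqrt{1+2\rho^2},\qquad c_3=1+\rho^3,\qquad C_j=\frac{c_j}{\tau-\rho^j},$$
so that $C^\star=\max(1,C_1,C_2,C_3)$.

**Lemma A.1.** *Let $1\le j\le3$, and let $t_0,\dots,t_j$ be points of a Euclidean space, all different from $a$. Suppose that $D(t_{h+1},a)\le\rho D(t_h,a)$ and $D(t_h,t_{h+1})\le D(t_h,a)$ for $0\le h<j$. Then every point $q$ satisfies*
$$D(q,t_j)\le\rho^jD(q,t_0)+c_jD(q,a).$$

*Proof.* Normalize so that $a=0$ and $\|t_0\|=1$. Then $\|t_j\|\le\rho^j$, so by Ptolemy's inequality it suffices to show $\|t_0-t_j\|\le c_j$. This is a hypothesis for $j=1$, and follows from the triangle inequality for $j=3$.

For $j=2$, put $e_h=t_h/\|t_h\|$, $\lambda=\|t_1\|$, $\mu=\|t_2\|/\|t_1\|$ and $m=\lambda\mu\le\rho^2$. Squaring $\|t_h-t_{h+1}\|\le\|t_h\|$ for $h=0,1$ gives $\langle e_0,e_1\rangle\ge\lambda/2$ and $\langle e_1,e_2\rangle\ge\mu/2$. Hence
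$$\|e_0+e_2\|\ge\langle e_0+e_2,e_1\rangle\ge\frac{\lambda+\mu}{2}\ge\sqrt m .$$
Since $t_0=e_0$ and $t_2=me_2$,
$$\|t_0-t_2\|^2=(1+m)^2-m\|e_0+e_2\|^2\le1+2m\le c_2^2 .\qquad∎$$

**Upper bound.** Use the notation of Section 4.1. Starting from $t_0=b$, take sorted steps $t_1,t_2,\dots$ toward $a$, stopping at the first unexpanded node or after three steps. All these nodes lie in $B$, and so differ from $a$.

If we stop at $t_j$ with $j\in\{1,2\}$, then (2) and Lemma A.1 give $\tau r\le\rho^jr+c_jd$, that is, $r\le C_jd$. Otherwise (3) with $w=t_3$ gives $\tau r\le d+\rho^3(r+d)$, that is, $r\le C_3d$. Thus (1) holds with $C=C^\star\ge1$, and the argument of Section 4.3 applies.

**Lower bound.** No constant below $1$ is possible, so suppose that $C^\star=C_j$ for some $j\in\{1,2,3\}$. Identify the plane with $\mathbb C$, and put
$$z=\rho e^{\mathrm i\theta},\qquad\theta=\begin{cases}\arccos(\rho/2)&\text{if } j\le2,\\ \pi/3&\text{if } j=3.\end{cases}$$
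For $j\le2$ we have $|1-z|=1$ and $|1+z|=c_2$. For $j=3$ we have $|1-z|^2=1-\rho+\rho^2$ and $z^3=-\rho^3$. In every case, $|1-z|\le1$ and $|1-z^j|=c_j$.

The nodes are $a=0$ and $t_h=z^h$ for $0\le h\le j$. Let $G$ contain every directed edge except the edges $(t_h,a)$ with $h<j$. For each such $h$, the node $t_{h+1}$ is a sorted step from $t_h$ toward $a$. So $G$ is sorted $\alpha$-reachable.

Put $\sigma=\tau e^{\mathrm ij\theta}$, which differs from $1$ because $0<j\theta\le\pi$. Define
$$q_0=\frac{\sigma-z^j}{\sigma-1},\qquad\text{so that}\qquad q_0-t_0=\frac{1-z^j}{\sigma-1},\qquad q_0-t_j=\sigma(q_0-t_0).$$
Let $r_0=|q_0-t_0|$ and $d_0=|q_0|$. Since $|\sigma-z^j|=\tau-\rho^j>0$, we have $r_0/d_0=C_j$ and $|q_0-t_j|=\tau r_0$.

No $t_h$ is closer to $q_0$ than $t_0$ is. This is clear for $h=j$. If it failed for some $0<h<j$, then Lemma A.1 applied to $t_h,\dots,t_j$ would give $\tau r_0<\rho^{j-h}r_0+c_{j-h}d_0$. That would mean $C_j<C_{j-h}$, contrary to the choice of $j$.

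It remains to remove ties. The set $\{q:|q-t_j|>\tau|q-t_0|\}$ is an open disc or half-plane with $q_0$ on its boundary. It therefore contains queries $q$ arbitrarily close to $q_0$ that lie on none of the finitely many perpendicular bisectors of pairs of nodes.

Run ABS on such a query with $k=1$ and start node $t_0$. The node $t_j$ is never expanded, because $t_0$ triggers the stopping rule if $x=t_j$. The only edge into $a$ leaves $t_j$, so $a$ is never discovered. The approximation ratio is thus at least $\min_h|q-t_h|/|q|$, which tends to $r_0/d_0=C^\star$ as $q\to q_0$. ∎
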